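# Data-oblivious Mixing is Nearly Instance-optimal for Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD slows down when the workers hold different data, and it has been proposed to counter this by adapting the mixing weights to their gradients. We determine how much any such adaptation can achieve on a sparse network. The answer is governed by *cut heterogeneity*: the largest gradient imbalance of a set of workers, divided by the number of edges leaving that set. On every connected graph with $n$ nodes and degree $n^{o(1)}$, we construct one random mixing schedule that never looks at the data and whose heterogeneity cost is within $n^{o(1)}$ of this quantity, in every dimension. A matching lower bound on the error of the worst worker holds for each problem instance and all adaptive weights. Up to $n^{o(1)}$ and the conditioning of the problem, the entire benefit of knowing the data is one fixed averaging of gradients between neighbors.

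## 1 Introduction

In decentralized SGD (D-SGD), each worker alternates a gradient step with averaging over its neighbors (Lian et al., 2017). The network is given, but the averaging weights can be chosen and may change over time. When local data differ, the gradient steps drive the workers apart, and mixing has to counter this drift.

Dandi, Koloskova, Jaggi and Stich (2022) asked how the weights should depend on the data. They bounded the cost of heterogeneity by $\zeta'/p$, where $\zeta'$ is the error left in the gradients after one mixing step and $p$ is the consensus factor, and they proposed to minimize $\zeta'$ during training. This leaves the underlying design problem open. For a given network and given data, what is the smallest error that any sequence of weights can achieve? How much must one know about the data to achieve it?

We answer both questions, up to subpolynomial factors, for all networks of subpolynomial degree. Our contributions are:

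1. We construct a data-oblivious schedule, in which each worker talks to at most one neighbor per iteration, under which cut heterogeneity replaces $\zeta'/p$ in the rate of D-SGD. The noise term loses all polynomial dependence on the topology, and edge expansion replaces $p$ in the remaining term (Theorem 1).
2. We prove that this is optimal instance by instance for the worst worker, against all adaptive, asymmetric and randomized weights (Theorem 2).
3. Both results rest on an averaging theorem for arbitrary graphs (Theorem 3). Its main ingredient is a way to move models across the network along random walks on which the accumulated gradients nearly cancel.

## 2 Related Work

Koloskova et al. (2020) give the standard rates for D-SGD. Dandi et al. (2022) and Le Bars et al. (2023) refine them through one-step measures of heterogeneity. For a fixed symmetric matrix, Takezawa et al. (2026) sharpen the noise term using the whole spectrum, and Versini et al. (2026) compute the first-order bias from the resolvent. These results evaluate given weights, whereas we optimize over all sequences of weights. Gradient tracking and D² (Tang et al., 2018) treat heterogeneity by changing the update rule, and fall outside our question.

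It is known that moving information can beat diffusing it. Examples are lifted Markov chains, which mix in time close to the inverse conductance (Chen et al., 1999), and routing by matchings (Alon et al., 1994). Our theorem is in the spirit of Räcke's (2002) oblivious routing. The additional difficulty is that a model in transit receives a gradient at every node it visits.

Cut conditions appear in dynamic load balancing (Anshelevich et al., 2002), and the stirring of steady sources is studied in fluid dynamics (Doering and Thiffeault, 2006). Our clusters are a variant of the boundary-linked expanders of Goranci et al. (2021). Our walks come from implicit entropy steps in the style of Jordan et al. (1998), with a speed limit as in capacity releasing diffusion (Wang et al., 2017).

## 3 Setup

We minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$, with $f^\star=\inf f>-\infty$. The workers form a connected graph $\mathcal G=(V,E)$ with $n\ge3$ nodes and maximum degree $\Delta$. Let $c(S)$ be the number of edges leaving $S$, and put
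$$h=\min_{0<|S|\le n/2}\frac{c(S)}{|S|},\qquad \Lambda=\Delta^{C}\exp\big(C\sqrt{\log n\log\log n}\big).$$
Here $C$ is an absolute constant, which may differ between statements.

Let $\mathcal M$ be the set of nonnegative doubly stochastic matrices supported on $E$ and the diagonal. The columns of $X$, $\partial f(X)$ and $\partial F(X,\xi)$ are the local models, gradients and stochastic gradients. A bar denotes the average over workers, and $\|\cdot\|_\infty$ is the largest Euclidean norm of a column. D-SGD starts from a common point $x^0$ and iterates
$$X^{t+1}=\big(X^t-\eta\,\partial F(X^t,\xi^t)\big)W^t,\qquad W^t\in\mathcal M. \tag{1}$$
We write $\Pi_{s,t}=W^s\cdots W^{t-1}$.

### 3.1 Standard Assumptions

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Convexity, when stated).** Each $f_i$ is $\mu$-strongly convex with $\mu\ge0$, and $f$ has a minimizer $x^\star$. We put $X^\star=x^\star\mathbf 1^\top$ and $G^\star=\partial f(X^\star)$.

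**Assumption 3 (Bounded variance).** Every stochastic gradient is unbiased and has variance at most $\sigma^2$. Samples are independent across workers and iterations, and independent of the schedule.

### 3.2 Cut Heterogeneity

For $G\in\mathbb R^{d\times n}$, define
$$\|G\|_{\rm cut}=\max_{S\subseteq V}\frac{\|G\mathbf 1_S\|}{\max\{1,c(S)\}}.$$

**Assumption 4 (Cut heterogeneity).** We have $\|\partial f(\bar X)-\overline{\partial f}(\bar X)\|_{\rm cut}\le\zeta_{\rm cut}$ for all $\bar X$. In the convex case we require this only at $X^\star$.

## 4 Convergence Result

All proofs are in the Appendix.

**Theorem 1.** There is a random schedule $(W^t)$, depending only on $\mathcal G$, such that under Assumptions 1, 3 and 4 and with a suitable constant stepsize, (1) reaches accuracy $\varepsilon$ in the following number $T$ of iterations.

**Non-convex:** $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2\le\varepsilon$ for
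$$T=O\Big(\frac{\sigma^2}{n\varepsilon^2}+\frac{\Lambda(\zeta_{\rm cut}+\sigma)}{\varepsilon^{3/2}}+\frac{\Lambda}{h\varepsilon}\Big)\,L\,(f(x^0)-f^\star).$$

**Convex:** $\frac1T\sum_{t<T}\mathbb Ef(\bar x^t)-f^\star\le\varepsilon$ for
$$T=O\Big(\frac{\sigma^2}{n\varepsilon^2}+\frac{\sqrt L\,\Lambda(\zeta_{\rm cut}+\sigma)}{\varepsilon^{3/2}}+\frac{L\Lambda}{h\varepsilon}\Big)\|x^0-x^\star\|^2.$$

**Strongly convex:** a weighted average of $\mathbb Ef(\bar x^t)-f^\star$ is at most $\varepsilon$ for
$$T=\tilde O\Big(\frac{\sigma^2}{\mu n\varepsilon}+\frac{\sqrt L\,\Lambda(\zeta_{\rm cut}+\sigma)}{\mu\sqrt\varepsilon}+\frac{L\Lambda}{\mu h}\Big).$$

For the lower bound we allow the larger class of *decoupled* methods considered by Dandi et al.:
$$X^{t+1}=X^tW^t-\eta\,\partial f(X^t)M^t,\qquad W^t,M^t\in\mathcal M. \tag{2}$$
D-SGD with exact gradients is the case $M^t=W^t$. Define
$$\operatorname{err}=\limsup_{t\to\infty}\mathbb E\max_i\|x_i^t-x^\star\|,\qquad \zeta_{\rm opt}=\min_{M\in\mathcal M}\|G^\star M\|_{\rm cut}.$$

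**Theorem 2 (Instance optimality).** Fix any objectives satisfying Assumptions 1 and 2 with $\mu>0$, and let $0<\eta\le h/(\Lambda L)$.

1. Every choice of $(W^t,M^t)$, even one that is random and depends on the objectives and the whole trajectory, has $\operatorname{err}\ge\eta\zeta_{\rm opt}/3$.
2. The schedule of Theorem 1, with $M^t$ a fixed minimizer in the definition of $\zeta_{\rm opt}$, has $\operatorname{err}\le\Lambda\sqrt{L/\mu}\,\eta\zeta_{\rm opt}$.
3. The same schedule with $M^t=W^t$, which is fully oblivious, has $\operatorname{err}\le\Lambda\sqrt{L/\mu}\,\eta\,(\zeta_{\rm opt}+2\|G^\star\|_\infty)$.

### 4.1 Discussion

The convex program defining $\zeta_{\rm opt}$ is the program of Dandi et al. with the cut norm in place of the Frobenius norm. By Theorem 2, this change turns a one-step criterion into a characterization of what all time-varying weights can achieve. By part 3, ignoring the data adds only a term the size of one gradient step, again up to the factor $\Lambda\sqrt{L/\mu}$.

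If $\|\nabla f_i-\nabla f\|\le\zeta_\infty$ for all $i$, then $\zeta_{\rm cut}\le\zeta_\infty/h$. Testing the consensus factor on indicator vectors gives $p\le4h$. The gain can be polynomial. On a square torus, the coefficients in the non-convex rate are as follows, where the first two rows use standard weights and $\zeta$ is the root mean square heterogeneity.

| | coefficient of $\varepsilon^{-3/2}$ | of $\varepsilon^{-1}$ |
|---|---|---|
| Dandi et al. (2022) | $n\zeta'+\sigma\sqrt n$ | $n$ |
| Takezawa et al. (2026) | $n\zeta+\sigma\sqrt{\log n}$ | $n$ |
| Theorem 1 | $n^{o(1)}(\zeta_{\rm cut}+\sigma)$ | $n^{1/2+o(1)}$ |

**Example 1 (Stripes).** Let the gradient at node $(i,j)$ of the torus be $\cos(2\pi i/r)$, where $r$ is large and divides the side length. Then $\zeta'=\Theta(1)$ for every $W\in\mathcal M$, so one-step optimization does not help. The gradients are the divergence of a flow of size $O(r)$ per edge, so $\zeta_{\rm cut}=O(r)$.

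**Example 2 (Random data).** Let the side length be a power of two, and obtain $G^\star$ by centering independent mean-zero unit vectors. With high probability, $\|G^\star\psi\|=O(r\sqrt{\log n})$ for every $\pm1$-valued Haar wavelet $\psi$ on a square of side $r$. By isoperimetry, the coefficient of $\psi$ in $\mathbf 1_S$ is $O(1/r)$ times the number of cut edges in that square. Summing over scales gives $\zeta_{\rm cut}=O(\log^{3/2}n)$. The heterogeneity coefficient is therefore $n^{o(1)}$.

## 5 Heterogeneity-Oblivious Mixing

### 5.1 Motivation

Our schedule consists of independent copies of the following sequence.

**Theorem 3.** For some $\tau\le\Lambda/h$ there are random symmetric matrices $W^0,\dots,W^{\tau-1}\in\mathcal M$, each supported on a matching and the diagonal, such that:

- (a) $\mathbb E\max_{t\le\tau}\big\|\sum_{s<t}G\,\Pi_{s,t}\big\|_\infty^2\le\Lambda^2\|G\|_{\rm cut}^2$ for every $d$ and every $G\in\mathbb R^{d\times n}$ with $G\mathbf 1=0$;
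- (b) surely, $\sum_{s<t}\|\Pi_{s,t}e_i\|^2\le\Lambda^2$ for all $i$ and $t\le\tau$;
- (c) surely, $\|\Pi_{0,\tau}-\frac1n\mathbf 1\mathbf 1^\top\|_2\le1/(8n)$.

To use the full capacity of a cut, models must travel far before they are averaged with models from the other side. The gradients they collect on the way must cancel. We arrange this scale by scale. Models are grouped into convoys that are averaged internally. Each convoy lies along a random walk whose expected occupation has small total variation, so its expected gradient is controlled by the cut norm. The convoys then act as the models of a coarser network.

### 5.2 Proposed Construction

Put $\ell=\lceil\log_2n\rceil$ and $b=2^{\lceil\sqrt{\ell\log\ell}\rceil}$. In the construction, $n$ exceeds an absolute constant, and $\tilde O$ hides a factor $\ell^{O(1)}$ with absolute constants.

A **machine** is a graph on at most $n$ *registers*. One register, the *spare*, has mass in $[1,3]$ and serves to absorb remainders in divisions. The others are *ordinary* and have mass $1$. Register $p$, of mass $m_p$, holds a vector $y_p$.

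In a **step**, an input $g_p$ first adds $g_p/m_p$ to $y_p$. Then, on each edge $pp'$ of a matching, both endpoints perform the *exchange*
$$y_p\leftarrow y_p+\theta\,(y_{p'}-y_p)/m_p,$$
with $\theta\in[0,1]$ chosen for that edge. Between unit masses, $\theta=1$ is a *swap*. A step with an empty matching is *idle*.

A **protocol** is a random sequence of $\tau\le n^{O(1)}$ steps, independent of the inputs, which under zero input surely divides the mass-weighted standard deviation by at least $8n$. We track two further quantities.

- Its *drift* is $\mathcal D(g)=(\mathbb E\max_{t,p}\|y_p^t\|^2)^{1/2}$, for zero initial values and the same input $g$ at every step.
- Let $K(s,r;t,p)$ be the effect on $y_p^t$ of a unit input to register $r$ at step $s$. A *gain* is a number $\nu\ge1$ such that, surely, $\sum_{s,r}K(s,r;t,p)^2\le\nu^2$ for all $t,p$.

A **blow-up of width $Q$** of a graph has $q_vQ$ ordinary registers at each vertex $v$, with $q_v\in[1,2]$. Two of them are adjacent if their vertices are equal or adjacent. The spare is adjacent to the registers at one vertex $v_0$.

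An input to a blow-up is *flat* if it sums to zero and has a common value $g_v$ on the ordinary registers at each $v$. Let $\|g\|_*$ be the cut norm of $(q_vg_v)_v$ in the underlying graph. A protocol has *quality* $\alpha$ if $\mathcal D(g)\le\alpha\|g\|_*$ for all flat $g$. Finally, $R$ denotes the inverse edge expansion of the underlying graph, with $R=0$ for a single vertex.

**Proposition 1 (Initialization).** Let $b\le Q<n$, and write ${\rm poly}=(\Delta Q)^{O(1)}$. There is a blow-up of width $Q$ of a connected graph with degree $O(\ell^2)$ and $R\le{\rm poly}/h$, with the following property. Any protocol on it with parameters $\tau',\nu',\alpha'$ yields a protocol on $\mathcal G$, with all masses $1$, such that
$$\tau\le{\rm poly}\cdot\tau',\qquad\nu\le{\rm poly}\cdot\nu',\qquad\mathcal D(G)\le{\rm poly}\cdot(\alpha'+\nu')\|G\|_{\rm cut}\quad\text{whenever }G\mathbf 1=0.$$

**Proposition 2 (Coarsening).** Let $H$ be a blow-up of width $Q\ge b^{20}$ of a connected graph with degree $O(\ell^2)$ and $R>b$. There is a blow-up $H'$, of width $Q'\in[Q/\tilde O(1),Q]$, of a connected graph with degree $O(1)$ and $R'=O(R/b)$. Any protocol on $H'$ yields one on $H$ with
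$$\tau\le\tilde O(b)\tau',\qquad\nu\le O(\nu')+Q^{O(1)},\qquad\alpha\le\tilde O(\alpha')+Q^{O(1)}\nu'.$$

Each coarsening improves the expansion by a factor of order $b$, while the multiplicative loss in quality is only polylogarithmic.

### 5.3 Justifying the Design Choices

**Convoys.** We follow the contents of registers through swaps and call them *tokens*. Say that $H$ *hosts* $H'$ with parameters $(N,P)$ if its registers are partitioned into groups indexed by the registers $C$ of $H'$, such that:

1. Group $C$ has mass $Nm_C$ and contains $N$ designated registers of mass $1$, whose tokens are called *active*.
2. A fixed sequence of $P$ steps, with exchanges inside groups only, averages every group exactly.
3. There is a fixed sequence of $P$ steps, each idle or made of swaps, with this property: for every edge $CC'$ of $H'$, the active tokens of $C$ and $C'$ can be paired so that each pair is adjacent during some idle step.

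A *cycle* runs sequence 2, then sequence 3, then sequence 3 backwards. For an input $g$, let $Ng'_C$ be the total input received by the tokens of $C$ in one cycle.

**Proposition 3.** If $H$ hosts $H'$, any protocol on $H'$ yields one on $H$ with
$$\tau\le6P\tau',\qquad\nu^2\le18(P/N)\nu'^2+9P,\qquad\mathcal D(g)\le\mathcal D'(g')+\tilde O(P\nu')\|g\|_\infty.$$

**Random lanes.** Only the average input over interchangeable registers matters.

**Proposition 4.** Partition the ordinary registers of a machine into *bundles*: cliques of at most $r$ registers with the same outside neighbors. Let $\bar g$ be $g$ averaged within each bundle. Any protocol yields another on the same machine with
$$\tau=2\tau',\qquad\nu\le2\nu',\qquad\mathcal D(g)\le2\mathcal D'(\bar g)+\tilde O(\sqrt r\,\nu')\|g\|_\infty.$$

**Smooth walks.** A *walk* is a sequence of vertices in which consecutive entries are equal or adjacent. Its length is its number of entries. The *profile* of a random walk is $\phi(v)=\mathbb E[\text{visits to }v]/q_v$. Put ${\rm TV}(\phi)=\sum_{\text{edges }vw}|\phi(v)-\phi(w)|$.

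**Proposition 5.** Consider a connected graph on $S$, of degree $O(\ell^2)$, with weights $\pi_v\ge q_v\ge1$ and $\pi(S)\le n$. Suppose that $B\ge1$ and $\min\{\pi(A),\pi(S\setminus A)\}\le B\,c(A)$ for all $A\subseteq S$. Let $\omega_1,\dots,\omega_k$, with $k\le n$, be distributions on $S$ with $\sum_a\omega_a\le\kappa\pi$.

Then, for some $T=\tilde O(B)$, there are random walks of length at most $T+1$, where walk $a$ starts with law $\omega_a$ and ends with law $\pi/\pi(S)$. Their profiles, omitting the last entry, satisfy
$${\rm TV}(\phi_a)=\tilde O(1),\qquad\sum_v\pi_v\phi_a(v)=T,\qquad\sum_a\phi_a\le\tilde O(\kappa T).$$

## 6 Conclusion and Future Work

On sparse networks, cuts determine what mixing can do about heterogeneity, and one schedule comes close to this limit for all data simultaneously.

The construction is existential and its constants are large. An efficient version with polylogarithmic loss remains open. Our lower bound concerns the worst worker, and we do not claim instance optimality for the average iterate. In particular, mean-square bounds can be better when heterogeneity is concentrated on a few workers. Finally, a power of $\Delta$ is necessary in Theorem 3, since a star has $h=1$ but needs $\Omega(\Delta)$ steps for (c). Networks with large hubs may therefore leave more room for data-aware weights.

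## A Proofs of Main Results

### A.1 Preliminaries

**Lemma 1 (Pinelis, 1994).** Independent mean-zero Euclidean vectors with $\|Z_j\|\le a_j$ satisfy
$$\Pr\Big(\big\|\sum_jZ_j\big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_ja_j^2}\Big).$$
Consequently, the largest norm among $n^{O(1)}$ such sums, each with $\sum_j a_j^2\le a^2$, has root mean square $\tilde O(a)$.

**Lemma 2.** For $\phi\ge0$, we have $\|G\phi\|\le({\rm TV}(\phi)+\max\phi)\|G\|_{\rm cut}$.

*Proof.* Write $\phi=\int_0^{\max\phi}\mathbf 1_{\{\phi>s\}}\,ds$ and use ${\rm TV}(\phi)=\int c(\{\phi>s\})\,ds$. ∎

### A.2 Recursion for Consensus

Take $\tau$ and $\Lambda$ from Theorem 3, and let $\eta L\tau$ be at most a small absolute constant. Put $|Y|^2=\frac1n\mathbb E\|Y\|_F^2$ and $\Xi_t=|X^t-\bar X^t|^2$. Let $e_t=\mathbb E\|\nabla f(\bar x^t)\|^2$ in the non-convex case and $e_t=2L\,\mathbb E(f(\bar x^t)-f^\star)$ in the convex case.

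**Lemma 3.** If $\tau$ divides $T$, and the positive weights $w_t$ are nondecreasing with $w_{t+\tau}\le\frac32w_t$, then
$$\sum_{t<T}w_t\Xi_t\le C\eta^2\sum_{t<T}w_t\big(\Lambda^2(\zeta_{\rm cut}+\sigma)^2+\tau^2e_t\big).$$

*Proof.* Let $t_0=k\tau$. For $t_0\le t\le t_0+\tau$,
$$X^t-\bar X^{t_0}=(X^{t_0}-\bar X^{t_0})\Pi_{t_0,t}-\eta\sum_{s=t_0}^{t-1}\partial F(X^s,\xi^s)\Pi_{s,t}. \tag{3}$$
Let $u_k=|X^{t_0}-\bar X^{t_0}|$, and let $z_k$ be the maximum of $|X^t-\bar X^{t_0}|$ over this range. Take $G=\partial f(\bar X^{t_0})-\overline{\partial f}(\bar X^{t_0})$ in the non-convex case and $G=G^\star$ in the convex case. Put $a_k=|\partial f(\bar X^{t_0})-G|$.

Split the stochastic gradient into $G$, the difference $\partial f(\bar X^{t_0})-G$, the difference $\partial f(X^s)-\partial f(\bar X^{t_0})$, and the noise. The current copy of the schedule is independent of $G$, so (a) applies to the first part. Given the schedule, the noise terms are orthogonal, so (b) applies to the last part.

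The last term of (3) thus has norm at most $v_k+\eta L\tau z_k$, where $v_k=\eta\Lambda(\zeta_{\rm cut}+\sigma)+\eta\tau a_k$. Using (c), and the fact that centering at most doubles the norm, we get
$$z_k\le2(u_k+v_k),\qquad u_{k+1}\le u_k/2+3v_k. \tag{4}$$
Since $u_0=0$, this gives $z_k^2\le C\sum_{j\le k}2^{j-k}v_j^2$, and hence $\sum_k w_{k\tau}z_k^2\le C\sum_k w_{k\tau}v_k^2$.

For every $t$ in the same range, $\Xi_t\le z_k^2$ and $a_k\le\sqrt{e_t}+Lz_k$. In the convex case the latter uses $|\partial f(\bar X^t)-G^\star|^2\le e_t$. Substitute these bounds and absorb the term $C(\eta L\tau)^2z_k^2$. ∎

### A.3 Convergence Rate

In the non-convex case, smoothness gives
$$\mathbb Ef(\bar x^{t+1})\le\mathbb Ef(\bar x^t)-\frac\eta2e_t+\frac{\eta L^2}2\Xi_t+\frac{\eta^2L\sigma^2}{2n}.$$
Summing and applying Lemma 3 with $w_t=1$ yields
$$\frac1T\sum_{t<T}e_t\le C\Big(\frac{f(x^0)-f^\star}{\eta T}+\frac{\eta L\sigma^2}n+\eta^2L^2\Lambda^2(\zeta_{\rm cut}+\sigma)^2\Big).$$

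In the convex case let $r_t=\mathbb E\|\bar x^t-x^\star\|^2$. We use
$$\langle\nabla f_i(x_i),\bar x-x^\star\rangle\ge f_i(\bar x)-f_i(x^\star)-\tfrac L2\|x_i-\bar x\|^2+\tfrac\mu2\|x_i-x^\star\|^2$$
and $\mathbb E\|\frac1n\sum_i\nabla f_i(x_i^t)\|^2\le2L^2\Xi_t+2e_t$. These give
$$r_{t+1}\le(1-\eta\mu)r_t-\frac\eta{2L}e_t+2\eta L\,\Xi_t+\frac{\eta^2\sigma^2}n.$$
With $w_t=(1-\eta\mu)^{-t-1}$, Lemma 3 implies
$$w_{T-1}r_T+\frac\eta{4L}\sum_{t<T}w_te_t\le r_0+C\Big(\frac{\eta^2\sigma^2}n+\eta^3L\Lambda^2(\zeta_{\rm cut}+\sigma)^2\Big)\sum_{t<T}w_t. \tag{5}$$
In each case choose the largest admissible $\eta$ for which the error terms that do not decay with $T$ total at most $\varepsilon/2$. Solving for $T$ and using $\tau\le\Lambda/h$ proves Theorem 1. ∎

### A.4 Proof of Theorem 2

Every $W\in\mathcal M$ satisfies $\|(W-I)\mathbf 1_S\|_1\le2c(S)$. In particular,
$$\|G^\star\|_{\rm cut}\le\zeta_{\rm opt}+2\|G^\star\|_\infty. \tag{6}$$

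**Lower bound.** Assume that err is finite, and put $Y^t=X^t-X^\star$. By (2),
$$\eta G^\star M^t=(Y^t-Y^{t+1})+Y^t(W^t-I)-\eta(\partial f(X^t)-G^\star)M^t.$$
Multiply by $\mathbf 1_S$, take expectations and average over $t<T$. Pass to a subsequence along which $\frac1T\sum_t\mathbb EM^t$ converges to some $M\in\mathcal M$. The telescoping term vanishes, so for $|S|\le n/2$,
$$\eta\|G^\star M\mathbf 1_S\|\le(2c(S)+\eta L|S|)\operatorname{err}\le3c(S)\operatorname{err}.$$
Larger sets follow by complementation, because $G^\star M\mathbf 1=0$.

**Upper bounds.** Let $M^t=W^t$ and $\zeta_{\rm cut}=\|G^\star\|_{\rm cut}$. From (5),
$$\limsup_k r_{k\tau}\le C(L/\mu)\eta^2\Lambda^2\zeta_{\rm cut}^2.$$
Without noise, the derivation of (4) is also valid for the norm $(\mathbb E\|Y\|_\infty^2)^{1/2}$, in which $a_k\le L\sqrt{r_{k\tau}}$. Hence $\operatorname{err}\le C\sqrt{L/\mu}\,\eta\Lambda\zeta_{\rm cut}$. Together with (6), this proves part 3.

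For a fixed $M$, replace $\Pi_{s,t}$ by $M\Pi_{s+1,t}$ in the sum in (3). We have
$$\sum_sG^\star M\Pi_{s+1,t}=\sum_sG^\star M\Pi_{s,t}+G^\star M(I-\Pi_{t_0,t}),$$
and the last term has norm at most $2\Delta\|G^\star M\|_{\rm cut}$. The same argument therefore applies with $\|G^\star M\|_{\rm cut}$ in place of $\zeta_{\rm cut}$, which proves part 2. ∎

### A.5 Proof of Proposition 3

Simulate each step of $H'$ by one cycle. If the step exchanges along $CC'$ with parameter $\theta$, let all paired active tokens of $C$ and $C'$ exchange with parameter $\theta$. An independent fair sign $s$ decides whether they do so at their meetings in the forward pass or at the mirrored meetings in the backward pass. Append one cycle without such exchanges. Under zero input, the group means follow the protocol on $H'$ exactly, and the final cycle makes each group constant. So the result is a protocol, of length at most $6P\tau'$.

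**Drift.** Let $z_C$ be the mean of group $C$ at the start of a cycle. The mean value of its active tokens, each taken at its moment of exchange, is $z_C+o_C+s\chi_C$. Both $o_C$ and $\chi_C$ have norm $O(P\|g\|_\infty)$.

The vector $o_C$ does not depend on the cycle or on the partner group. Indeed, a token's positions during the two passes form a palindrome, so the inputs it receives before a meeting and before the mirrored meeting have a sum independent of the meeting time.

It follows that $z_C+o_C-g'_C/m_C$ evolves exactly as on $H'$ with input $g'$, apart from two corrections. Its initial value is $O(P\|g\|_\infty)$, and after each step it receives the extra input $s\theta(\chi_{C'}-\chi_C)$. Conditionally on the steps of $H'$, Lemma 1 bounds the largest effect of the extra inputs by $\tilde O(P\nu')\|g\|_\infty$ in root mean square.

Finally, every value on $H$ is within $O(P\|g\|_\infty)$ of a convex combination of the group means at the start of the preceding cycle, or of zero in the first cycle.

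**Gain.** Each step contributes at most $1$ to the sum of squared coefficients, so the last three cycles contribute at most $9P$.

A unit input to register $r$ in an earlier cycle is split by the end of that cycle into shares $a_{r,C}$, with $\sum_Ca_{r,C}=1$. It then acts as the input $a_{r,\cdot}/N$ at the next step of $H'$. Only the tokens of $C$ and its partner contribute to $C$, so $\sum_ra_{r,C}\le6N$ for each of the $3P$ steps of the cycle. By Jensen's inequality, these inputs contribute at most $3P\cdot6N\cdot N^{-2}\nu'^2$ to any group mean. The same bound holds for convex combinations of group means. ∎

### A.6 Proof of Proposition 4

Label a bundle of size $k$ by $\mathbb Z_k$, and draw uniform shifts $s_0,s_1,\dots$, independently over bundles and times. Store the simulated register $j$ at $(-1)^tj+s_t$ during simulated step $t$. Passing to this labeling from the previous one is the involution $x\mapsto s_{t-1}+s_t-x$, which takes one step of swaps. A second step performs the simulated exchanges. This gives $\nu^2\le2\nu'^2+1$.

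The input per simulated step has mean $2\bar g$. Given the simulated protocol, the deviation of any value from its mean is a sum of independent centered terms, one for each shift. Each has norm at most $2\|g\|_\infty$ times a sum of at most $2r$ coefficients $K$, and each coefficient occurs at most twice. Cauchy–Schwarz and Lemma 1 give the drift bound. The intermediate steps add at most $\|g\|_\infty$. ∎

### A.7 Proof of Proposition 5

Let $\delta\ge1$ be the degree bound. We evolve the densities $\rho^a=\omega_a/\pi$ together with a filler $\rho^0=2\kappa-\sum_{a\ge1}\rho^a$. Let $\bar\rho^a$ be their $\pi$-means, and put
$$\mathcal H(\rho)=\sum_{a\ge0}\sum_v\pi_v\rho^a(v)\log\big(\rho^a(v)/\bar\rho^a\big).$$
A *move* is a family of antisymmetric edge flows with $F^a_{vw}\le\rho^a(v)/\delta$ and $\sum_aF^a_{vw}=0$. It leads to $\rho'^a(v)=\rho^a(v)-\pi_v^{-1}\sum_wF^a_{vw}$. The densities remain nonnegative and still sum to $2\kappa$.

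**Claim.** Some move satisfies
$$\mathcal H(\rho)-\mathcal H(\rho')\ge\frac1{4\delta}\sum_{a\ge0}{\rm TV}(\rho'^a). \tag{7}$$

By compactness it suffices to treat strictly positive $\rho$. Take the move $F^*$ that minimizes $\mathcal H(\rho')$. Then $\rho'>0$, because $x\log x$ has derivative $-\infty$ at zero. By first-order optimality, $F^*$ maximizes
$$\mathcal L(F)=\sum_{\text{edges }vw}\sum_aF^a_{vw}\log\frac{\rho'^a(v)}{\rho'^a(w)}$$
over all moves. Moreover,
$$\mathcal H(\rho)-\mathcal H(\rho')=\mathcal L(F^*)+\sum_{a,v}\pi_v\Big(\rho\log\frac\rho{\rho'}-\rho+\rho'\Big)\ge\mathcal L(F^*)+\frac12\sum_{a,v}(\rho'-2\rho)_+, \tag{8}$$
since $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2\ge(y/2-x)_+$.

We bound $\mathcal L(F^*)$ with a test move. On an edge $vw$, send each density $a$ from the endpoint where $\rho'^a$ is strictly larger, in the amount $\min\{2\rho^a,\rho'^a\}/(2\delta)$ evaluated at that endpoint. Scale down the direction with the larger total until the two totals agree.

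The scaled direction contributes a nonnegative amount to $\mathcal L$. Suppose the unscaled direction leaves $v$. Since $\log x\ge1-1/x$, and the densities have the same sum at $v$ and $w$, it contributes at least
$$\frac1{2\delta}\Big(\frac12\sum_a|\rho'^a(v)-\rho'^a(w)|-\sum_a\big(\rho'^a(v)-2\rho^a(v)\big)_+\Big).$$
Sum over edges. Each vertex is charged at most $\delta$ times, so (8) gives (7).

**Reaching equilibrium.** Iterate these moves to obtain $\rho_0,\rho_1,\dots$. We always have $\rho^a/\bar\rho^a\le n$ for $a\ge1$, and $\rho^0/\bar\rho^0\le2$. The entropy of the filler is at most $\pi(S)(2\kappa-\bar\rho^0)=k$. Hence $\mathcal H(\rho_0)\le k(1+\log n)$.

The cut assumption, applied to level sets on both sides of a median, gives $\|\rho^a-\bar\rho^a\|_{L^1(\pi)}\le2B\,{\rm TV}(\rho^a)$. Therefore
$$\mathcal H(\rho)\le(1+\log n)\sum_a\|\rho^a-\bar\rho^a\|_{L^1(\pi)}\le\tilde O(B)\sum_a{\rm TV}(\rho^a).$$
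By (7), $\mathcal H\le n^{-10}$ after $T-1=\tilde O(B)$ moves. By Pinsker's inequality, each $\rho^a$ with $a\ge1$ is then within $2n^{-5}$ of its mean in $L^1(\pi)$. One more flow, along a spanning tree, makes it exactly constant and still obeys $F^a_{vw}\le\rho^a(v)/\delta$.

Put $\phi_a=\sum_{t<T}\rho^a_t$. Then $\sum_v\pi_v\phi_a(v)=T$ and $\sum_{a\ge1}\phi_a\le2\kappa T$. Telescoping (7), and using ${\rm TV}(\rho_0^a)\le\delta$, gives $\sum_{a\ge1}{\rm TV}(\phi_a)=\tilde O(k)$. Keep the indices whose variation is at most twice the average, and repeat the construction for the others. There are at most $\ell+1$ rounds.

**The walks.** Realize $(\pi\rho^a_t)_t$ as a Markov chain that jumps from $v$ to $w$ with probability $(F^a_{vw})_+/(\pi_v\rho_t^a(v))$. Its total jump probability is at most $1/\pi_v\le q_v/\pi_v$.

Record $v$ whenever the chain jumps from it, and also at random when it stays, so that the total recording probability is $q_v/\pi_v$. Append the final position. The recorded sequence is a walk with the required end laws, and its profile without the last entry is $\phi_a$. ∎

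### A.8 Proof of Proposition 1

By cutting subtrees off a spanning tree, partition $V$ into connected sets with sizes between $Q+1$ and $(\Delta+1)(Q+1)$. Choose one node as the spare. Divide the other nodes of each set into *parts* with sizes in $[Q,2Q]$, and attach the spare to a part of its set. Let $\mathcal F$ be the graph joining two parts when their connected sets are equal or adjacent. Its degree is at most poly.

By Kyng and Song (2018, Theorem 1.3), $\mathcal F$ has $O(\ell^2)$ spanning trees whose union can be weighted so as to preserve every cut within a factor $2$. Singleton cuts show that these weights are at most poly. Root each tree, and replace the edges from each vertex to its children by a path through that vertex and its children.

Let $\mathcal G_0$ be the union of the resulting trees. It has degree $O(\ell^2)$, its edges join parts at distance at most $2$ in $\mathcal F$, and its cuts are at least $1/{\rm poly}$ times those of $\mathcal F$. Thus, if $A$ is the node set of a set $\mathcal A$ of parts, counting the spare with its part, then
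$$c(A)\le{\rm poly}\cdot c_{\mathcal G_0}(\mathcal A). \tag{9}$$
In particular $R(\mathcal G_0)\le{\rm poly}/h$. Let $H'$ be the blow-up of $\mathcal G_0$ whose registers are the nodes of $\mathcal G$.

Each edge of $H'$ corresponds to a path in $\mathcal G$ inside at most three of the connected sets. Color these paths with poly colors so that paths of the same color are disjoint. For each color in turn, bring the end tokens together by swaps, make one idle step, and undo the swaps. This shows that $\mathcal G$ hosts $H'$ with $N=1$ and $P={\rm poly}$.

At any time, the set occupied by the tokens from $A$ differs from $A$ only on current paths that contain an edge leaving $A$. There are at most $c(A)$ such paths, so the occupied set has cut size at most ${\rm poly}\cdot c(A)$. By (9) and $\|G\|_\infty\le\Delta\|G\|_{\rm cut}$, the induced input, averaged within parts, satisfies $\|\bar g'\|_*\le{\rm poly}\cdot\|G\|_{\rm cut}$. Now apply Propositions 4 and 3. ∎

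### A.9 Proof of Proposition 2

Here $V$ and $c$ refer to the graph underlying $H$, and $\delta=O(\ell^2)$ is its degree.

**Step 1: Clusters.** Choose a partition of $V$ into *clusters* that minimizes
$$\sum_S\big(c(S)+|S|/b\big)\big(16\ell+\log_2|S|\big).$$
Let $c_S(A)$ count the edges between $A$ and $S\setminus A$. Splitting off $A\subset S$ with $|A|\le|S|/2$ cannot decrease the objective, so
$$|E(A,V\setminus S)|+|A|/b\le34\ell\,c_S(A). \tag{10}$$
In particular, clusters are connected. For a union $U$ of clusters, put ${\rm vol}(U)=\sum_{S\subseteq U}c(S)$. Merging these clusters cannot decrease the objective either, so
$${\rm vol}(U)-c(U)\le\big(c(U)+|U|/b\big)/16. \tag{11}$$

Call $S$ *heavy* if $|S|\ge b\,c(S)$, and *thin* if $|S|<b\,c(S)/100$. Since $R>b$, heavy clusters have at least $b$ vertices.

Give each cluster one *port* for each edge leaving it, located at the inner endpoint. Give each heavy cluster $\lfloor|S|/b\rfloor$ further ports, at the starts of disjoint $b$-step segments of an Euler tour of a spanning tree. Any $A\subseteq S$ contains at most $2c_S(A)+2|A|/b$ of these further ports. The number $k_S$ of ports satisfies $k_S\ge|S|/(2b)$, and $k_S\le100|S|/b$ unless $S$ is thin.

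Define a graph $\mathcal G_1$ on the ports. Put a bounded-degree expander on the ports of each cluster, and join the two ports of each edge between clusters. Write $c_1$ for its cut function.

For a set $\mathcal A$ of ports, let $U$ be the union of the clusters in which $\mathcal A$ holds a majority, and let $\mathcal A_U$ be the set of their ports. Expansion gives
$$|\mathcal A\triangle\mathcal A_U|=O(c_1(\mathcal A)),\qquad c(U)=c_1(\mathcal A_U)=O(c_1(\mathcal A)). \tag{12}$$
By (11), $|\mathcal A_U|\le2c(U)+2|U|/b$, and likewise for the complement. Hence $R(\mathcal G_1)=O(R/b)$.

**Step 2: Routes out of thin clusters.** Thin clusters have too few registers for their ports, so they borrow from heavy ones.

If $U$ is a union of non-heavy clusters, (11) gives ${\rm vol}(U)-c(U)\le{\rm vol}(U)/8$. Therefore the clusters that send at least $3/4$ of their boundary edges out of $U$ carry at least half of its volume. Starting with all non-heavy clusters, remove such clusters in successive layers $1,2,\dots$. There are $O(\ell)$ layers. The heavy clusters form layer $0$.

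Start a route at each port of each thin cluster, and forward the routes to lower layers, using at most two routes per edge. This is possible because a non-heavy cluster has at most $c(S)+2\cdot\frac14c(S)=2\cdot\frac34c(S)$ routes to forward. Each route visits $O(\ell)$ clusters and ends in a heavy one.

**Step 3: Walks with a uniform total profile.** Put
$$\pi_v=q_v+\tfrac b{100}\big(\text{number of ports at }v+\mathbf 1_{v=v_0}\big).$$
Then $\pi(S)\le5bk_S$ for all clusters, and $\pi(S)\le bk_S/25$ for thin ones. By (10), Proposition 5 applies in each cluster with $B=\tilde O(b)$. Its size conditions hold because $|V|\le n/Q$. We call its walks *legs*.

We need $O(1)$ legs starting at each port and at $v_0$. In non-thin clusters we also need $O(k_S)$ legs starting with law $q/q(S)$. So we may take $\kappa=O(1/b)$.

Including their last entries, the legs' profiles sum to $\tilde O(1)$ at each vertex. Each has total variation $\tilde O(1)$ on the whole graph, since edges leaving the cluster contribute at most $100T/b$ and the last entry contributes at most $\delta$.

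A *trip* is one leg followed by the reversal of another, coupled to have the same endpoint. A *round trip* is a trip followed by its reversal, and has length at most some $T_0=\tilde O(b)$. For a port $x$ of a cluster $S$, define a random walk by concatenating the following independent pieces.

1. Make round trips from $x$ to its expander neighbors. One port $x_0$ in the cluster of $v_0$ also makes a round trip to $v_0$.
2. Take a leg from $x$. At its endpoint, stay for one step and then for a *levelling wait*. Return along the same leg.
3. If $S$ is thin, follow the route of $x$, by trips between ports, to a heavy cluster $S'$. Otherwise put $S'=S$.
4. Make two round trips, of lengths $T_1$ and $T_2$, to points $z_1$ and $z_2$ with law $q/q(S')$.

Finally, insert a wait of $T_0-T_1$ at $z_2$, and insert at $z_1$ the wait that makes the total length exactly $N$, chosen below. The latter wait does not depend on the first round trip of piece 4. Thus each of these two waits is independent of its location, and its profile is constant on $S'$.

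We now give all ports of $S$ a common weight $\theta_x=\theta_S\in[1/50,16]$. Let $\psi$ be the weighted sum of all profiles, excluding the levelling waits and the two final waits. There is $\beta=\tilde O(1)$ such that $\psi\le\beta$ and ${\rm TV}(\psi\mathbf 1_S)\le\beta k_S$ for all such weights.

Let $\lambda$ be a sufficiently large fixed power of $\ell$, and put $N=\lambda b/4$. Set $\lambda_S=\lambda$ for thin $S$, and $\lambda_S=2\beta$ otherwise. The levelling wait at $z\in S$ is the unbiased random rounding of
$$\frac{(\lambda_S-\psi(z))\,q_z\,\pi(S)}{\theta_S\,k_S\,\pi_z}.$$
Its profile is $(\lambda_S-\psi)\mathbf 1_S/(\theta_Sk_S)$.

For thin $S$, take $\theta_S=1$. Only ports of thin clusters visit thin clusters, so their walks are now determined. Their levelling waits are at most $4N/25+1$.

In a non-thin cluster $S$, these walks spend a total expected time of at most $\lambda q(S)/2$. Indeed, the time is at most $2c(S)N$ if $S$ is heavy, and at most $\beta q(S)$ otherwise. Define $\theta_S$ so that $\theta_Sk_SN$ plus this time equals $\lambda q(S)$. The bounds on $k_S$ give $\theta_S\in[1/50,16]$.

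The levelling waits in non-thin clusters, all travel times and $T_0$ are $\tilde O(b)$, independently of $\lambda$. So the wait at $z_1$ is nonnegative when $\lambda$ is large enough.

Let $\phi_x$ be the full profile of the walk of $x$. The sum $\sum_x\theta_x\phi_x$ is constant on each cluster, and our choices make the constant equal to $\lambda$. The final waits have variation at most $Nc(S')/|S'|\le25\lambda$. Consequently, for all $x$ and $S$,
$$\sum_x\theta_x\phi_x=\lambda,\qquad{\rm TV}(\phi_x\mathbf 1_S)+\max\phi_x=\tilde O(1). \tag{13}$$

**Step 4: An exact partition of the registers.** Round the numbers $\theta_xQ/\lambda$ to integers $r_x$, by rounding down their partial sums in a depth-first order of $\mathcal G_1$. Then decrease $r_{x_0}$ by one. A set $\mathcal A$ forms at most $c_1(\mathcal A)+1$ intervals in this order, so
$$\Big|\sum_{x\in\mathcal A}(r_x-\theta_xQ/\lambda)\Big|\le c_1(\mathcal A)+2. \tag{14}$$
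By (13), the number of ordinary registers exceeds $N\sum_xr_x$ by an amount in $[N,2N)$. Reserve that many *leftover* registers at $v_0$.

For every $x$, sample $r_x$ independent copies of its walk. Let ${\rm ex}(v)$ be the number of sampled visits and reservations at $v$, minus $q_vQ$. The excesses sum to zero. By the inequalities of Bernstein, Hoeffding and Chernoff, respectively, the following hold together with probability at least $1/2$.

- $|{\rm ex}(v)|\le N\sqrt Q$ for all $v$.
- The total time that the samples of $x$ spend in $S$ is within $N\sqrt Q$ of its mean, for all $x$ and $S$.
- Every vertex is the turning point of piece 2 in at least $Q/N^2$ samples.

For the last statement, the expected number is at least $Q/(2000N)$. We condition on this event, which does not involve the input.

For $\emptyset\ne A\subsetneq V$, let $U$ be the union of the clusters more than half covered by $A$. By (10), $|A\triangle U|\le\tilde O(b)c(A)$ and $c(U)\le\tilde O(1)c(A)$.

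At most $2c(U)$ routes cross the boundary of $U$. All other walks lie entirely on one side and have length exactly $N$. Thus (14) and the second event give $|{\rm ex}(U)|\le\tilde O(N\sqrt Q)(c(U)+1)$. Together with the first event,
$$|{\rm ex}(A)|\le\tilde O(N^2\sqrt Q)\,c(A).$$
By max-flow min-cut, an integer flow with at most $\tilde O(N^2\sqrt Q)$ units per edge removes all excesses. Since $Q\ge b^{20}$, its outflow at each vertex is at most $Q/N^2$.

For each unit of flow from $v$ to $w$, take a different sample that turns at $v$, and replace an occurrence of $v,v,v$ by $v,w,v$. Call this a *detour*. After the detours, the entries of the walks can be assigned bijectively to the unreserved ordinary registers at their vertices. Each walk becomes a path of $N$ registers.

**Step 5: The coarser machine.** The groups are these paths, together with one clique consisting of the leftover registers and the spare. The clique has mass in $[N,3N]$ and represents the new spare. Choose $N$ of its ordinary registers as active.

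The $r_x$ paths of port $x$ form a bundle. By piece 1, any two paths in equal or $\mathcal G_1$-adjacent bundles contain adjacent registers. All paths of $x_0$ are adjacent to the active registers of the clique. We check that $H$ hosts the machine with these adjacencies, with $P=5N$.

To average a group, number its tokens, placing the spare last if it is present. At time $i+j$, let tokens $i<j$ exchange with $\theta=m_j/(m_i+\dots+m_j)$. Token $1$ ends with the group mean. The remaining tokens then have the same mean, and induction applies.

On a path, number the tokens in order and follow each exchange by a swap. This amounts to a single exchange with parameter $1-\theta$. Tokens $i$ and $j$ are then at positions $j-i$ and $j-i+1$ when they are due to meet.

For the meeting sequence, regard the active registers of each group as a path. Swap along its odd edges, swap along its even edges, and make an idle step. Repeat this $N$ times. The two rounds of swaps compose to an $N$-cycle, so every active token occupies every active register at exactly one idle step. Any edge between the active registers of two groups therefore pairs their tokens.

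Finally, put $Q'=\lfloor Q/(100\lambda)\rfloor$. Split each bundle into $O(1)$ parts with sizes in $[Q',2Q']$, and replace each port of $\mathcal G_1$ by a clique of its parts. Attach the new spare to one part of $x_0$. This defines the blow-up $H'$, which does not depend on the samples. Its graph has bounded degree and $R'=O(R/b)$, and all edges of $H'$ belong to the hosted machine.

**Step 6: The coarser input.** Let $g$ be flat with $\|g\|_*=1$. Then $\|g_v\|\le\delta$, and the spare's input has norm at most $Q$. The induced input is $g'_C=15\sum_{p\in C}g_p$. Its bundle average $\bar g'$ is flat on $H'$.

Before the detours, let $Z_{x,S}$ be the sum of $g_v$ over all entries in $S$ of the samples of $x$. By Lemma 2 and (13), its unconditioned mean has norm $\tilde O(Q)$. By Lemma 1, the largest fluctuation has root mean square $\tilde O(N\sqrt Q)\le Q$. Conditioning at most doubles second moments. Hence $Z=\max_{x,S}\|Z_{x,S}\|$ has root mean square $\tilde O(Q)$.

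Fix a set $\mathcal A$ of ports, and take $U$ as in (12). Up to the leftover registers, which contribute at most $2N\delta$, the total of $g$ over the bundles of $\mathcal A$ is
$$Q\sum_{v\in U}q_vg_v+\sum_x\ \sum_{\text{entries }v\text{ of bundle }x}\big(\mathbf 1_{\mathcal A}(x)-\mathbf 1_U(v)\big)g_v.$$
The first term has norm at most $Q\max\{1,c(U)\}$.

Call a port *exceptional* if it lies in $\mathcal A\triangle\mathcal A_U$ or its route crosses the boundary of $U$. There are $O(c_1(\mathcal A))$ exceptional ports. Each contributes at most $O(\ell)Z+2r_x\delta$, including its detours. All other ports contribute only through detours across the boundary of $U$, and there are at most $Q\,c(U)$ of those. The total therefore has norm at most
$$\tilde O(Z+Q)\max\{1,c_1(\mathcal A)\},$$
simultaneously for all $\mathcal A$.

This bound extends to sets of parts, because every bundle that such a set splits contributes a cut edge. Dividing by $Q'$ shows that $\|\bar g'\|_*$ has root mean square $\tilde O(1)$.

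Apply Propositions 4 and 3 conditionally on the samples. Since $P/N=5$ and $\|g\|_\infty,\|g'\|_\infty\le Q^{O(1)}$, we obtain the stated bounds on $\tau$, $\nu$ and $\alpha$. ∎

### A.10 Proof of Theorem 3

**Base case.** Consider a blow-up of width $Q\ge b$ of a graph with degree $O(\ell^2)$ and $R\le b$. Its edge expansion is at least $Q^{-O(1)}$. Properly color its edges with $Q^{O(1)}$ colors, and sweep through the colors, replacing the two values on each edge by their weighted mean.

The decrease of $\sum_pm_p\|y_p-\bar y\|^2$ in a sweep is the mass-weighted sum of the squared changes. The initial difference across an edge is at most the sum of the norms of the changes at its endpoints. So the decrease is at least $Q^{-O(1)}$ times the initial Dirichlet form.

By Cheeger's inequality, $Q^{O(1)}$ sweeps form a protocol. Trivially $\nu^2\le\tau$ and $\alpha\le Q\tau$. The same sweeps, run directly on $\mathcal G$, prove the theorem for bounded $n$.

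**Recursion.** For large $n$, apply Proposition 1 with $Q=b^{C_1}$, and let $R_0$ be the resulting inverse expansion. Then apply Proposition 2 until $R\le b$.

Each application divides $R$ by at least $b/C$, and $R_0\le n$. The number of applications is therefore $D=O(\ell/\log b)$, and $\ell^{O(D)}=b^{O(1)}$. For a sufficiently large absolute constant $C_1$, all widths remain at least $b^{20}$.

Unrolling Proposition 2 from the base case gives, on the first blow-up,
$$\nu,\alpha\le b^{O(1)},\qquad\tau\le b^{O(1)}\,\tilde O(b)^D\le b^{O(1)}(1+R_0).$$
The last inequality uses $(b/C)^{D-1}\le R_0$ when $D\ge1$.

Since $h\le\Delta$, Proposition 1 now gives a protocol on $\mathcal G$ with length at most $\Lambda/h$, gain at most $\Lambda$, and drift at most $\Lambda\|G\|_{\rm cut}$. The drift and gain bounds are (a) and (b), and the contraction required of every protocol is (c). ∎
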